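# The Most Favourable Covariance in Stochastic Combinatorial Semi-Bandits: A Regret Exponent of 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-adaptive algorithms for combinatorial semi-bandits aim to beat the worst-case regret $\sqrt{mdT}$, where $d$ is the number of items, $m$ the largest action size and $T$ the horizon. We determine how much the most favourable covariance can give on a worst-case action set, for Gaussian rewards with unit variances and a known correlation matrix. For $m$ above a universal constant, we construct one action set whose minimax regret is $\Omega(m^{3/8}\sqrt{dT/\log m}+m\sqrt T)$ for *every* correlation matrix and every $T\ge m^4d$. Conversely, for *every* action set and $T\ge m^2d$, a random correlation matrix of rank $\lceil\sqrt m\rceil$ gives, with high probability, minimax regret $O((m^{3/8}\sqrt d+m)\sqrt T\log^3T)$. The exponent $3/8$ is thus tight up to logarithmic factors in $T$. The algorithm behind the upper bound is not computationally efficient.

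**Keywords.** Bandits; Stochastic Combinatorial Semi-Bandit; Covariance; Lower Bound; Random Projection

## 1 Introduction

In a stochastic combinatorial semi-bandit, a player repeatedly selects a subset of base items, observes their rewards and collects the sum. With $d$ items, subsets of size at most $m$ and $T$ rounds, the worst-case regret is $\sqrt{mdT}$ up to logarithmic factors (Kveton et al., 2015). Several works seek to do better by using the covariance $\mathbf\Sigma$ of the rewards (Degenne and Perchet, 2016; Perrault et al., 2020). Zhou et al. (2024a, Theorem 3) state for `OLS-UCBV` the gap-free bound

$$\tilde O\Big(\sqrt{T\,\sigma^2(\mathcal A,\mathbf\Sigma)}\Big),\qquad \sigma^2(\mathcal A,\mathbf\Sigma)=\sum_{i=1}^d\max_{a\in\mathcal A:\,i\in a}\sum_{j\in a}(\mathbf\Sigma_{i,j})_+ . \tag{1}$$

With unit variances, this formula goes down to $\sqrt{dT}$ on every action set $\mathcal A$.

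We ask how low the regret can really go. We fix the action set first, and then grant the player the correlations that suit it best. An experimenter who simulates the items faces the same question when choosing how to couple their noises, as with common random numbers (Glasserman and Yao, 1992).

**Problem formulation.** Let $d\ge m\ge2$. An action set is a nonempty $\mathcal A\subseteq\{0,1\}^d$ whose elements contain at most $m$ items. We identify actions with subsets of $[d]$ and allow the empty action. Framework 1 gives the order of the choices.

> **Framework 1** Semi-bandit with a chosen covariance
>
> - The action set $\mathcal A$ is fixed.
> - A covariance $\mathbf\Sigma$ with unit diagonal is chosen and revealed to the player.
> - The environment chooses a hidden mean $\mu\in[-1,1]^d$.
> - In round $t\in[T]$, the player picks $A_t\in\mathcal A$, observes $(Y_{t,i})_{i\in A_t}$ and earns $\langle A_t,Y_t\rangle$.

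The minimax regret, over possibly randomized policies $\pi$, is

$$\mathcal R_T(\mathcal A,\mathbf\Sigma)=\inf_\pi\sup_{\mu\in[-1,1]^d}\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A}\langle a-A_t,\mu\rangle .$$

**Assumptions.** The $Y_t$ are independent with law $\mathcal N(\mu,\mathbf\Sigma)$, and $\mathbf\Sigma$ is a correlation matrix, possibly singular. Proposition 8 transfers our results to a bounded noise with the same covariance. We write $\lesssim$ for inequalities up to a universal constant.

We use Gaussian concentration, the Hoeffding and McDiarmid inequalities, and two facts about a vector $x$ of independent uniform signs:

- A convex $L$-Lipschitz function of $x$ has variance at most $4L^2$ (Boucheron et al., 2013, Chapter 3).
- $\mathbb P(|x^\top Mx-\operatorname{tr}M|>t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\,t/\|M\|\})$ for a universal $c>0$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

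**Contributions.** For $m$ above a universal constant and $T\ge m^4d$, Theorems 3 and 7 give

$$m^{3/8}\sqrt{\frac{dT}{\log m}}+m\sqrt T\ \lesssim\ \max_{\mathcal A}\ \inf_{\mathbf\Sigma}\ \mathcal R_T(\mathcal A,\mathbf\Sigma)\ \lesssim\ \big(m^{3/8}\sqrt{dT}+m\sqrt T\big)\log^3T .$$

So there is an action set on which no covariance reaches $\sqrt{dT}$, even with negative correlations and even when it is known. On the other hand, for $d\ge m^{5/4}$, a random low-rank covariance improves on the worst case of independent rewards by $m^{1/8}$, up to logarithms.

Here is the intuition for the exponent. Split the items into $d/m$ groups, each with noise of rank $r$. Trying a group $n$ times costs about $m/\sqrt n$ per round, because its best action is not yet known. After these trials, its best *value* may still be uncertain by $(m/\sqrt r+\sqrt{mr})/\sqrt n$. The numerator is smallest at $r=\sqrt m$, where it is of order $m^{3/4}$. Balancing the cost against the uncertainty gives $\sqrt{(d/m)\,T\cdot m\cdot m^{3/4}}=m^{3/8}\sqrt{dT}$.

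## 2 An action set that is hard for every covariance

Let $h=\lfloor m/2\rfloor-1$ and $m'=2h+2$, and set

$$\beta=(\log h)^{-1/6},\quad \epsilon=\beta^2,\quad \lambda=h^{-1/4},\quad \tau=\beta^5\sqrt h,\quad N=\lceil e^{3\sqrt h}\rceil .$$

In this section, asymptotics are as $m\to\infty$, uniformly over covariances and policies. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $O_{\mathbb P}(y)$ for a variable whose expected absolute value is $O(y)$, and define $o_{\mathbb P}(y)$ likewise. The vectors $g,\xi$ are independent standard Gaussians.

### 2.1 Construction

**Groups.** Form $K=\lfloor d/m'\rfloor\ge d/(2m)$ disjoint groups of $m'$ items. Each consists of two sets $F,S$ of size $h$ and two tags $t_1,t_2$. Given a code $x^1,\dots,x^N\in\{\pm1\}^S$, extended by zero outside $S$, the actions of a group are $\mathcal S=\mathcal S_1\cup\mathcal S_2$, where

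$$\mathcal S_1=\{\{t_1\}\cup b:\ b\subseteq F\cup S\},\qquad \mathcal S_2=\{\{t_2\}\cup b\cup\{i:x^k_i=1\}:\ b\subseteq F,\ k\in[N]\}.$$

The set $\mathcal A^\star$ consists of the actions of all groups and the empty action.

When a group has mean $u\in\mathbb R^{m'}$, its best value is $f(u)=\max\{f_1(u),f_2(u)\}$, with

$$f_1(u)=u_{t_1}+\sum_{i\in F\cup S}(u_i)_+,\qquad f_2(u)=\phi(u)+\tfrac12\max_k\langle x^k,u\rangle,$$

$$\phi(u)=u_{t_2}+\sum_{i\in F}(u_i)_++\tfrac12\sum_{i\in S}u_i .$$

**The code.** Call an $m'\times m'$ matrix $\Gamma\succeq0$ *flat* if $\|\Gamma\|\le\tau$, all $\Gamma_{i,i}\le1$, and $\operatorname{tr}\Gamma\ge m'-2\beta h$. Let $x$ be uniform on $\{\pm1\}^S$ and let $x^*$ be a uniformly chosen codeword. Put $\Psi_\Gamma(x)=\mathbb E_g\,\phi(\lambda\Gamma x+\epsilon\Gamma^{1/2}g)$.

**Proposition 1.** *For large $m$, there is a code such that for every flat $\Gamma$:*

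1. *all but at most $h^3$ codewords satisfy $h/2\le\langle x^k,\Gamma x^k\rangle\le2h$;*
2. *w.h.p., $\Psi_\Gamma(x^*)\ge\mathbb E\Psi_\Gamma(x)-2\beta h^{3/4}$;*
3. *the total variation distance between $\lambda\Gamma^{1/2}x^*+\xi$ and $\lambda\Gamma^{1/2}x+\xi$ is $o(1)$.*

*Proof.* Draw the codewords independently and uniformly, and first fix a flat $\Gamma$.

We have $\mathbb E\langle x,\Gamma x\rangle\in[(1-2\beta)h,h]$ and $\|\Gamma\|_F^2\le\tau m'$. Call $x$ typical if $\langle x,\Gamma x\rangle\in[2h/3,3h/2]$. By Hanson–Wright, $x$ is atypical with probability at most $2e^{-\Omega(h/\tau)}\le N^{-2}$. So more than $h^3$ codewords are atypical with probability at most $N^{-h^3}$.

The function $\Psi_\Gamma$ is convex, with Lipschitz constant $\lambda\tau\sqrt{m'}$. Hence

$$\Psi_\Gamma(x)=\mathbb E\Psi_\Gamma(x)+O_{\mathbb P}(\beta^5h^{3/4}). \tag{2}$$

By Hoeffding's inequality, the fraction of codewords with $\Psi_\Gamma<\mathbb E\Psi_\Gamma-\beta h^{3/4}$ is $O(\beta)$, except with probability $e^{-2\beta^2N}$.

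For item 3 we use the soft-covering argument of Wyner (1975). Let $p_x$ be the density of $\mathcal N(\lambda\Gamma^{1/2}x,I)$ with respect to the standard Gaussian measure. For typical $x$, we have $\int p_x^2=e^{\lambda^2\langle x,\Gamma x\rangle}\le e^{2\sqrt h}$. Applying Cauchy–Schwarz to the typical part gives

$$\mathbb E\Big\|\frac1N\sum_kp_{x^k}-\mathbb E_xp_x\Big\|_1\le\big(e^{2\sqrt h}/N\big)^{1/2}+2N^{-2}=o(1).$$

Changing one codeword moves the total variation by at most $1/N$. By McDiarmid's inequality, it is therefore $O(\beta)$, except with probability $e^{-2\beta^2N}$.

Finally, the square roots of flat matrices have an $h^{-3}$-net in operator norm of size $e^{O(h^2\log h)}$. A union bound over this net leaves positive probability. Passing to the nearest point of the net changes $\langle x,\Gamma x\rangle$, $\Psi_\Gamma$ and the total variation by $o(1)$. ∎

We fix such a code. It depends only on $m$.

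### 2.2 Hiding a good group

Set $\kappa=\epsilon h/8$ and $\delta=\beta^4h^{3/4}/24$. The next result gives two priors for a group, one bad and one good. They look alike, and exploring the bad one is expensive.

**Proposition 2.** *For large $m$ and every $m'\times m'$ correlation matrix $\mathbf\Sigma$, there are random vectors $u^0,u^1$ with the following properties, where $Z\sim\mathcal N(0,\mathbf\Sigma)$ is independent of them.*

*(a) Almost surely, $f(u^0)\le0$, $f(u^1)\ge\delta$, and $u^0,u^1\in[-m^2,m^2]^{m'}$.*

*(b) The total variation distance between $u^0+Z$ and $u^1+Z$ is $o(1)$.*

*(c) If $\hat a\in\operatorname{conv}(\mathcal S)$ is a function of $u^0+Z$ and of independent randomness, then w.h.p. $\langle\hat a,u^0\rangle\le-\kappa$.*

*Proof.* It is enough to obtain (a) w.h.p. Conditioning on it then changes each law by $o(1)$ in total variation, which preserves (b) and (c).

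We will take $u^j=w^j+\epsilon\Gamma^{1/2}g$, with $0\preceq\Gamma\preceq\mathbf\Sigma$ and $w^j$ independent of $g$. Write $Z=\Gamma^{1/2}\xi+Z'$ with $Z'\sim\mathcal N(0,\mathbf\Sigma-\Gamma)$ independent, and let

$$\Lambda(\Gamma)=\max_{y\in[-1,1]^{m'}}\|\Gamma^{1/2}y\| .$$

Two estimates will be used in both cases below. First, $f_1(u^j)$ and $\phi(u^j)$ are $\epsilon\Lambda(\Gamma)$-Lipschitz in $g$. So they lie within $O_{\mathbb P}(\epsilon\Lambda(\Gamma))$ of their conditional means given $w^j$. Second, any $\hat a$ as in (c) satisfies

$$\langle\hat a,u^0\rangle\le f(w^0)+O_{\mathbb P}\big(\epsilon^2h+\epsilon\Lambda(\Gamma)\big). \tag{3}$$

To see this, note that $\hat a$ depends on $g$ only through $\epsilon g+\xi$. Write $g=\bar g+g'$ with $\bar g=\mathbb E[g\mid\epsilon g+\xi]$. The covariance of $\bar g$ is at most $\epsilon^2I$, so $\mathbb E\|\Gamma^{1/2}\bar g\|_1\le\epsilon m'$. The centred Gaussian $g'$ is independent of $\hat a$ and has covariance at most $I$, so $\mathbb E|\langle\hat a,\Gamma^{1/2}g'\rangle|\le\Lambda(\Gamma)$. Together with $\langle\hat a,w^0\rangle\le f(w^0)$, this proves (3).

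Let $\Lambda=\Lambda(\mathbf\Sigma)\le m'$.

**Case 1: $\Lambda\ge\beta^3h^{3/4}$.** We hide a shift along a noisy direction, using $\mathcal S_1$. Take $\Gamma=\mathbf\Sigma$. Choose $y\in\{\pm1\}^{F\cup S}$ with $\|\mathbf\Sigma^{1/2}y\|\ge\Lambda-2\ge\Lambda/2$. Let $\psi(t)=\mathbb E(t+g_1)_+$, so that $\psi'$ is the normal distribution function $\Phi$. Then

$$\bar f_1(w):=\mathbb Ef_1(w+\epsilon\mathbf\Sigma^{1/2}g)=w_{t_1}+\epsilon\sum_{i\in F\cup S}\psi(w_i/\epsilon).$$

If $w=\pm\epsilon y$ on $F\cup S$, the gradient of $\bar f_1$ at $w$ is $\nabla=e_{t_1}+\frac12\mathbf 1_{F\cup S}\pm\alpha y$, where $\alpha=\Phi(1)-\frac12>\frac13$. One of the two signs gives $\|\mathbf\Sigma^{1/2}\nabla\|\ge\Lambda/6$.

Define $w^0$ on $F\cup S$ with this sign. Put $w^0_{t_2}=-h^2$, and choose $w^0_{t_1}=O(h)$ so that $\bar f_1(w^0)=-\beta\Lambda/12$. Let

$$w^1=w^0+\beta\,\mathbf\Sigma\nabla/\|\mathbf\Sigma^{1/2}\nabla\| .$$

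This shifts $\xi$ by a vector of norm $\beta$, which proves (b).

By convexity, $\bar f_1(w^1)\ge\beta\Lambda/12$. The fluctuations of $f_1(u^j)$ are $O_{\mathbb P}(\beta^2\Lambda)$. So w.h.p. $f_1(u^0)\le0$ and $f_1(u^1)\ge\beta\Lambda/24\ge\delta$. Moreover $f_2(u^0)\le-h^2+O_{\mathbb P}(h)$ and $\|u^j\|_\infty\le h^2+O_{\mathbb P}(h)$. This proves (a).

Since $\psi(1)-1=\psi(-1)>1/14$, we have $f(w^0)\le-\beta\Lambda/12-\epsilon h/7$. Then (3) gives (c).

**Case 2: $\Lambda<\beta^3h^{3/4}$.** We hide a codeword, using $\mathcal S_2$. The arcsine identity, as used by Nesterov (1998), gives for $y=\operatorname{sign}(Z)$

$$\Lambda^2\ge\mathbb E\langle y,\mathbf\Sigma y\rangle=\frac2\pi\sum_{i,j}\mathbf\Sigma_{i,j}\arcsin\mathbf\Sigma_{i,j}\ge\frac2\pi\operatorname{tr}\mathbf\Sigma^2 .$$

Obtain $\Gamma$ from $\mathbf\Sigma$ by setting the eigenvalues above $\tau$ to zero. The trace drops by at most $\operatorname{tr}\mathbf\Sigma^2/\tau\le2\beta h$, so $\Gamma$ is flat. Also $\Lambda(\Gamma)\le\sqrt{\tau m'}=O(\beta^{5/2}h^{3/4})$.

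Let $b$ be supported on the tags, with $b_{t_1}=-h^2$ and $b_{t_2}=-\mathbb E\Psi_\Gamma(x)-h^{3/4}/8$, which is $O(h)$. Set

$$w^0=b+\lambda\Gamma x,\qquad w^1=b+\lambda\Gamma x^* .$$

The vectors $u^0+Z$ and $u^1+Z$ are obtained by the same random map from the two vectors in item 3 of Proposition 1. This proves (b).

For (a), equation (2) gives $\phi(u^0)=-h^{3/4}/8+o_{\mathbb P}(h^{3/4})$. Each $\langle x^k,u^0\rangle$ is centred and sub-Gaussian, with variance proxy at most

$$(\lambda^2\tau+\epsilon^2)\langle x^k,\Gamma x^k\rangle\le2\epsilon^2\langle x^k,\Gamma x^k\rangle .$$

Treating the $h^3$ exceptional codewords separately, we get

$$\max_k\langle x^k,u^0\rangle=O_{\mathbb P}\big(\epsilon\sqrt{h\log N}+\epsilon\Lambda(\Gamma)\sqrt{\log h}\big)=O_{\mathbb P}(\beta^{3/2}h^{3/4}).$$

So w.h.p. $f_2(u^0)\le0$. By items 1 and 2 of Proposition 1, w.h.p.

$$f_2(u^1)\ge\phi(u^1)+\tfrac12\langle x^*,u^1\rangle\ge-\frac{h^{3/4}}8+\frac{\lambda h}4-o(h^{3/4})\ge\delta .$$

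Finally $f_1(u^0)\le-h^2+O_{\mathbb P}(h)$ and $\|u^j\|_\infty\le h^2+O_{\mathbb P}(h)$, which completes (a).

For (c), Jensen's inequality gives

$$\mathbb E\Psi_\Gamma(x)\ge\Psi_\Gamma(0)=\epsilon\sum_{i\in F}\sqrt{\Gamma_{i,i}/(2\pi)}\ge\epsilon h/3 .$$

Moreover $\mathbb E\|\lambda\Gamma x\|_1\le\lambda m'\sqrt\tau=o(\epsilon h)$. Hence $f(w^0)\le-\epsilon h/3+o_{\mathbb P}(\epsilon h)$, and (3) concludes. ∎

### 2.3 Regret lower bound

**Theorem 3.** *There is a universal $m_0$ such that, for all $d\ge m\ge m_0$, every correlation matrix $\mathbf\Sigma$ and every $T\ge m^4d$,*

$$\mathcal R_T(\mathcal A^\star,\mathbf\Sigma)\gtrsim m^{3/8}\sqrt{\frac{dT}{\log m}}+m\sqrt T .$$

*Proof.* An action meets at most one group, so correlations between groups play no role. We may give each group an independent stack of reward vectors, and read the next vector whenever the group is played.

Let $n=\lceil T\delta/(K\kappa)\rceil$. Since $\delta/\kappa=\beta^2h^{-1/4}/3$ and $T/K\ge m^4m'$, we have $m^4\le n\le T/2$. Apply Proposition 2 to the covariance of each group. Under $\mathbb P_0$, the groups have independent means distributed as their respective $u^0/\sqrt n$. Under $\mathbb P_p$, group $p$ uses $u^1/\sqrt n$ instead. Unused items have mean zero, and all means lie in $[-1,1]$.

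Let $\mathcal E_p$ be the event that group $p$ is played at least $n$ times. On this event, let $\hat a_p$ be the average of the first $n$ actions played there. Both depend on stack $p$ only through its first $n$ vectors. These vectors can be generated from $\sqrt n$ times their average, which is $u^j+Z$, and from independent randomness. So (b) and (c) apply.

Suppose that $\mathbb P_0(\mathcal E_p)\ge1/2$ for all $p$. Under $\mathbb P_0$, the empty action is optimal. By (c), with probability at least $1/4$, the first $n$ plays of group $p$ take place and cost at least $\kappa\sqrt n$. The regret is then at least $K\kappa\sqrt n/4$.

Otherwise, (b) gives $\mathbb P_p(\mathcal E_p^c)\ge1/4$ for some $p$. On $\mathcal E_p^c$, at least $T/2$ rounds are spent outside group $p$, and each costs at least $\delta/\sqrt n$. The regret is then at least $T\delta/(8\sqrt n)$.

Both bounds are of order $\sqrt{KT\kappa\delta}\gtrsim m^{3/8}\sqrt{dT/\log m}$.

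For the second term, draw the mean of the first group as $\mathcal N(0,\mathbf\Sigma_1/(4T))$, where $\mathbf\Sigma_1$ is its covariance, and set all other means to zero. The expected optimal value is at least $\mathbb Ef_1(\mu)=h/\sqrt{2\pi T}$. Given all $T$ vectors of the stack, each posterior mean is a centred Gaussian with variance $1/(20T)$. So the player earns at most $m'/\sqrt{40\pi T}$ per round in expectation, and the Bayes regret is $\gtrsim m\sqrt T$. Means outside $[-1,1]^d$ account for at most $2T\,\mathbb E[\|\mu\|_1\|\mu\|_2^2]=O(m^2/\sqrt T)$ of it, which is negligible. ∎

## 3 Screen-UCB

Fix any action set $\mathcal A$ and $T\ge m^2d$. Let $\ell=\log T$ and $r=\lceil\sqrt m\rceil$. Let $G$ be a $d\times r$ matrix of independent standard Gaussians, with rows $G_i$, and set

$$D=\operatorname{diag}(1/\|G_i\|),\qquad V=DG,\qquad \mathbf\Sigma=VV^\top . \tag{4}$$

This is a correlation matrix, and $Y_t=\mu+V\xi_t$ with $\xi_t\sim\mathcal N(0,I_r)$. Subscripts $a$ or $C$ denote restriction to a set of items. We also put $\rho_n=4\sqrt{\ell/n}$, so that an $\mathcal N(0,1/n)$ variable leaves $[-\rho_n,\rho_n]$ with probability at most $2T^{-8}$.

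Call an action *large* if it has at least $k_0=c_0r\ell$ items, where $c_0\ge24$ is a sufficiently large universal constant. Call it *small* otherwise. Sections 3.1 and 3.2 assume that a large action exists, which implies $r\ge c_0\ell$.

The algorithm sorts large actions into clusters, and estimates the best value of a cluster before learning its best action. Maiti et al. (2026) use such screening for pure exploration on a union of Euclidean balls. Here the random covariance makes screening possible for arbitrary action sets.

### 3.1 Clusters

Almost surely, $V_a$ is injective for every large $a$. Let

$$\mathcal L=\{\nu\in\mathbb R^d:\ \nu_a\in\operatorname{range}(V_a)\text{ for every large }a\}.$$

One play of $a$ reveals $\mu_a$ modulo $\operatorname{range}(V_a)$. At most $d$ large actions suffice to cut out the subspace $\mathcal L$. After playing them, the player can compute a vector $\mu^\circ$ with $\mu-\mu^\circ\in\mathcal L$.

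For $\nu\in\mathcal L$, write $\nu_a=V_a\theta_a(\nu)$. Two large actions are equivalent if their linear maps $\theta_a$ agree on $\mathcal L$. A *cluster* is the union of the actions in one class. For each cluster $C$ there is thus an unknown $\theta\in\mathbb R^r$ with

$$\mu_C=\mu^\circ_C+V_C\theta ,$$

and playing any large action contained in $C$ reveals $\theta+\xi_t$.

Clusters may overlap, but not by much. Counts of this kind go back to scene analysis (Whiteley, 1989), and we prove the version we need.

**Proposition 4.** *Almost surely, the clusters satisfy $\sum_C|C|\le2d$.*

*Proof.* Fix $L$ and a set $I$ of $rL+1$ items, and assign to each $i\in I$ two indices $p_i\ne q_i$ in $[L]$. Consider the tuples formed by distinct vectors $\theta_1,\dots,\theta_L\in\mathbb R^r$ and rows $(G_i)_{i\in I}$ such that $\langle G_i,\theta_{p_i}-\theta_{q_i}\rangle=0$ for all $i\in I$. They form a smooth manifold of dimension $rL+(r-1)|I|<r|I|$. Its projection on the rows has measure zero. So almost surely, $G$ belongs to none of these countably many projections.

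Choose $\nu\in\mathcal L$ on which the maps of all classes take distinct values. An item lying in two clusters yields an equation of the above form. Hence *any $L$ clusters cover at most $rL$ items more than once.*

Now take $L\le d$ clusters, and let $n_i$ of them contain item $i$. For an integer $t\ge2$, keep each cluster independently with probability $1/t$. An item with $n_i\ge t$ remains covered more than once with probability at least $\binom t2t^{-2}(1-1/t)^{t-2}\ge1/12$. Taking expectations gives $\#\{i:n_i\ge t\}\le12rL/t$.

Each cluster has at least $24r\log d$ items, so summing over $t$ gives

$$\sum_in_i\le d+12rL\log d\le d+\tfrac12\sum_in_i .$$

Thus $\sum_in_i\le2d$ and $L\le2d/k_0<d$. There are therefore fewer than $d$ clusters, and the bound applies to all of them together. ∎

### 3.2 Confidence bounds for the value of a cluster

Let $C\subseteq[d]$ be any set containing a large action, and let $\mathcal A_C$ be the large actions it contains. Put

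$$k=\min\{m,|C|\},\qquad E_C=\sqrt{k(|C|/r+r)} .$$

The choice $r=\lceil\sqrt m\rceil$ gives

$$E_C^2\sqrt r\le|C|\big(m/\sqrt r+r^{3/2}\big)\lesssim m^{3/4}|C|. \tag{5}$$

**Smoothed values.** For $z\in\mathbb R^C$, $s\ge0$ and $g\sim\mathcal N(0,I_C)$, define

$$H_s(z)=\mathbb E_g\max_{a\in\mathcal A_C}\langle a,z+sD_Cg\rangle .$$

With probability at least $1-1/(2T)$, Gaussian tail bounds and a union bound give

$$\min_i\|G_i\|\ge\sqrt r/2,\qquad \max_{i,j}|G_{i,j}|\le T,\qquad \|G_C\|\lesssim\sqrt{|C|\ell}\ \text{ for all such }C. \tag{6}$$

On this event, for $a\in\mathcal A_C$ and $x\in\mathbb R^r$,

$$|H_s(z)-H_{s'}(z)|\le2E_C|s-s'|,\qquad |\langle a,Vx\rangle|\lesssim E_C\sqrt\ell\,\|x\| . \tag{7}$$

In the spirit of Dvoretzky's theorem (Milman, 1971), one expects $H_0(z+V_Cx)$ to be close to $H_{\|x\|}(z)$. This fails in some directions, because the environment chooses $\mu$ after seeing $V$. The next result confines those directions to fewer than half of the dimensions. Its proof is greedy, like that of the weak regularity lemma of Frieze and Kannan (1999).

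**Proposition 5.** *With probability at least $1-1/T$ over $G$, (6) holds together with the following. For every $C$, every $n\in[T]$, every $z\in[-T,T]^C$ and every subspace $W\subseteq\mathbb R^r$ of dimension $p\ge1$, there is a subspace $W'\subset W$ of dimension less than $p/2$ such that*

$$\Big|H_s(z+V_Cx)-H_{\sqrt{s^2+\|x-x'\|^2}}(z+V_Cx')\Big|\le c_1E_C\,\ell/\sqrt n \tag{8}$$

*for all $s\in[0,T]$ and all $x\in W$ with $\|x\|\le\rho_n\sqrt p$. Here $x'$ is the orthogonal projection of $x$ on $W'$, and $c_1$ is universal.*

*Proof.* Fix $C$, $n$ and $J\in[r]$. A *chain* consists of:

- a vector $z\in[-T,T]^C$ and a diagonal matrix $D'$ on $C$ with entries in $[0,2/\sqrt r]$;
- numbers $s_1,\dots,s_J\in[0,T]$;
- pairwise orthogonal vectors $x_1,\dots,x_J\in\mathbb R^r$ and vectors $y_j\in\operatorname{span}(x_1,\dots,x_{j-1})$, all of norm at most $\rho_n\sqrt{2J}$.

Let $H'$ be defined like $H$, with $D'$ in place of $D_C$. Put

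$$X_j=H'_{s_j}\big(z+D'G_C(y_j+x_j)\big)-H'_{\sqrt{s_j^2+\|x_j\|^2}}\big(z+D'G_Cy_j\big).$$

For a fixed chain, the vectors $G_Cx_j\sim\mathcal N(0,\|x_j\|^2I)$ are independent, and $G_Cy_j$ is a function of the preceding ones. So the $X_j$ are martingale differences.

As a function of $G_Cx_j$, the variable $X_j$ is $2\sqrt{k/r}$-Lipschitz. It is therefore conditionally sub-Gaussian with variance proxy $\varsigma^2=8kJ\rho_n^2/r$. A union bound over signs yields

$$\mathbb P\Big(\sum_j|X_j|>t\Big)\le2^J\exp\Big(-\frac{t^2}{2J\varsigma^2}\Big).$$

Chains form a set of diameter $T^{O(1)}$ in dimension $O(|C|+Jr)$. On the event (6), the sum $\sum_j|X_j|$ is $T^{O(1)}$-Lipschitz in the chain. A net of $\exp(O((|C|+Jr)\ell))$ chains therefore approximates it within $1/T$. Take a union bound over this net, over the at most $d^{|C|}$ sets of each size, and over $n$ and $J$. With total probability at least $1-1/T$, (6) holds and every chain satisfies

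$$\frac1J\sum_j|X_j|\lesssim\varsigma\sqrt{\frac{(|C|+Jr)\ell}J}\lesssim\frac{E_C\,\ell}{\sqrt n}. \tag{9}$$

Let $c_1$ be the overall constant in (9).

Given $z$ and $W$, take $D'=D_C$ and $J=\lceil p/2\rceil$, and start from $W'=\{0\}$. As long as some pair $(x,s)$ violates (8), record $y_j=x'$, $x_j=x-x'$ and $s_j=s$, and add $x_j$ to $W'$. After $J$ such steps we would have a chain contradicting (9). So the process stops with $\dim W'\le J-1<p/2$. ∎

From now on, $G$ is fixed and satisfies Propositions 4 and 5. Let $f_C=\max_{a\in\mathcal A_C}\langle a,\mu\rangle$ be the value of cluster $C$.

**Proposition 6.** *For each cluster $C$ and $n\in[T]$, there is a procedure, called an epoch, that uses $O(n\ell)$ plays of arbitrary actions of $\mathcal A_C$. It returns an index $U$, a width $\omega>0$ and an action $a\in\mathcal A_C$ such that, with probability $1-O(T^{-7})$,*

$$0\le U-f_C\le\omega,\qquad \omega\cdot\big(U-\langle a,\mu\rangle\big)\lesssim\frac{\ell^4m^{3/4}|C|}n . \tag{10}$$

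*Proof.* A *batch* is the average of $n$ fresh observations of $\theta$, with law $\mathcal N(\theta,I_r/n)$.

**Finding a centre.** Let $W_0=\mathbb R^r$ and let $\theta_0=\hat\theta_0$ be a first batch. Given $W_j\ne\{0\}$ and $\theta_j$, put $z_j=\mu_C^\circ+V_C\theta_j$. Let $W_{j+1}$ be given by Proposition 5 for $(z_j,W_j)$. Then draw a new batch $\hat\theta_{j+1}$ and set

$$\theta_{j+1}=\theta_j+P_{j+1}(\hat\theta_{j+1}-\theta_j),$$

where $P_j$ is the orthogonal projection on $W_j$. We reach $W_q=\{0\}$ for some $q\le1+\log_2r$, and define $z_q$ in the same way.

Each $W_j$ is chosen before its batch is drawn. So, with probability $1-O(T^{-7})$, for all $j$,

$$\|P_j(\theta-\theta_j)\|=\|P_j(\theta-\hat\theta_j)\|\le\rho_n\sqrt{\dim W_j} .$$

The update does not change the component orthogonal to $W_j$, and the dimensions halve. Hence $\|\theta-\theta_j\|^2\le2r\rho_n^2$. In particular $z_j=\mu_C+V_C(\theta_j-\theta)$ lies in $[-T,T]^C$, as Proposition 5 requires. If it does not, the epoch returns arbitrary values.

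Define

$$s_j=\|(I-P_j)(\theta-\theta_j)\|,\qquad v_j=H_{s_j}\big(z_j+V_CP_j(\theta-\theta_j)\big).$$

Then $v_0=f_C$ and $v_q=H_s(z_q)$, where $s=\|\theta-\theta_q\|$. Apply (8) with $x=P_j(\theta-\theta_j)$ and smoothing $s_j$. Since $\theta_{j+1}-\theta_j\in W_{j+1}\subset W_j$, we have

$$s_j^2+\|x-x'\|^2=s_{j+1}^2,\qquad \theta_j+x'=\theta_{j+1}+P_{j+1}(\theta-\theta_{j+1}).$$

So (8) bounds $|v_j-v_{j+1}|$. Summing over $j$ gives

$$|f_C-H_s(z_q)|\lesssim E_C\,\ell^2/\sqrt n . \tag{11}$$

**Estimating the radius.** Only the scalar $s$ remains unknown. Draw a last batch $\hat\theta=\theta+\xi/\sqrt n$, and let $Q=\|\hat\theta-\theta_q\|^2-r/n$. Then

$$Q-s^2=\frac{2\langle\theta-\theta_q,\xi\rangle}{\sqrt n}+\frac{\|\xi\|^2-r}n .$$

Recall that $s\le\rho_n\sqrt{2r}$. Gaussian and chi-square tail bounds give, with probability $1-O(T^{-8})$, that $|Q-s^2|\le\gamma:=c_2\ell\sqrt r/n$ for a universal $c_2$. Put $\bar s=\sqrt{(Q+2\gamma)\vee\gamma}$. Then

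$$\sqrt\gamma\le\bar s\lesssim\sqrt{r\ell/n},\qquad 0\le\bar s-s\le3\gamma/\bar s .$$

**Output.** For a large universal $c_3$, return

$$\omega=c_3E_C\Big(\frac{\ell^2}{\sqrt n}+\frac\gamma{\bar s}\Big),\qquad U=H_{\bar s}(z_q)+\frac\omega2,\qquad a\in\arg\max_{b\in\mathcal A_C}\langle b,z_q\rangle .$$

The first part of (10) follows from (7) and (11). By (7) again, $f_C-\langle a,\mu\rangle\lesssim E_C\sqrt\ell\,\bar s$. Hence

$$\omega\big(U-\langle a,\mu\rangle\big)\lesssim\omega^2+\omega E_C\sqrt\ell\,\bar s\lesssim\ell^4E_C^2\sqrt r/n ,$$

and (5) concludes. ∎

The product in (10) is what produces the exponent. When $\bar s$ is small, the value is hard to estimate but the cluster is cheap to explore. When $\bar s$ is large, the reverse holds.

### 3.3 Algorithm

The *candidates* are the clusters and the small actions. A cluster uses the output $(U,\omega,a)$ of its last epoch. A small action $a$ uses the usual `CUCB` index,

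$$U=\sum_{i\in a}(\hat\mu_i+\rho_{n_i}),\qquad \omega=2\sum_{i\in a}\rho_{n_i},$$

where $\hat\mu_i$ is the average of the $n_i$ observations of item $i$.

> **Algorithm 2** `Screen-UCB`
>
> **Input** $\mathcal A$, $V$, $T$, and the threshold $\eta=\ell^3m^{3/8}\sqrt{d/T}$.
>
> Compute $\mu^\circ$, observe each item of a small action, and run an epoch with $n=1$ on each cluster.
>
> **repeat** until round $T$: select a candidate with the largest $U$.
>
> - If $\omega>\eta$ and it is a small action, play it once.
> - If $\omega>\eta$ and it is a cluster, double its $n$ and run an epoch, playing its current action $a$ throughout.
> - If $\omega\le\eta$, commit to it for all remaining rounds. For a cluster $C$, play the best action of $\mathcal A_C$ for $\mu_C^\circ+V_C\bar\theta$, where $\bar\theta$ averages the observations made since committing. The first of these actions is arbitrary.

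### 3.4 Regret upper bound

**Theorem 7.** *Let $d\ge m\ge2$ and $T\ge m^2d$, and fix any action set $\mathcal A$. With probability at least $1-1/T$, the correlation matrix (4) satisfies*

$$\mathcal R_T(\mathcal A,\mathbf\Sigma)\lesssim\big(m^{3/8}\sqrt{dT}+m\sqrt T\big)\log^3T .$$

*Proof.* Consider the event on which all completed epochs satisfy (10), all item averages are within $\rho_{n_i}$ of their means, and each coordinate of $V_C(\bar\theta-\theta)$ is at most $\rho_t$ in absolute value after $t$ committed rounds. Its complement has probability $O(T^{-6})$ and contributes $O(1)$ to the regret.

On this event, the index of every candidate lies between its value and its value plus $\omega$. Every action is either small or contained in a cluster. So the selected index $U$ is at least the optimal value. We bound four contributions.

*Initialization.* There are at most $2d/k_0$ clusters, so this takes $O(d)$ rounds. It costs $O(md)\lesssim\sqrt{dT}$.

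*Small actions with $\omega>\eta$.* One play costs at most

$$\omega\le\frac{\omega^2}\eta\le\frac{4k_0}\eta\sum_{i\in a}\rho_{n_i}^2 .$$

Each play increments the counts involved, so the total is $O(k_0d\ell^2/\eta)$.

*Clusters with $\omega>\eta$.* An epoch with parameter $2n$ lasts $O(n\ell)$ rounds. By (10) for the previous epoch, each round costs at most

$$U-\langle a,\mu\rangle\lesssim\frac{\ell^4m^{3/4}|C|}{n\eta}.$$

A cluster has $O(\ell)$ epochs. By Proposition 4, the total is $O(\ell^6m^{3/4}d/\eta)$.

*Commitment.* The value of the chosen candidate is within $\eta$ of the optimum. Inside a cluster, the action chosen after $t$ observations loses at most a further $2m\rho_t$. The total is $O(\eta T+m\sqrt{T\ell})$.

Adding these terms and substituting $\eta$ proves the bound. ∎

## 4 Comparisons

Table 1 compares the worst action sets for three choices of covariance.

| Covariance | Regret on the worst action set | Hard action set |
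|---|---|---|
| $\mathbf 1\mathbf 1^\top$ | $\sqrt{mdT}$ | $d/m$ disjoint actions (Kveton et al., 2015) |
| Identity | $\sqrt{mdT}$ | $m$ parallel bandits with $d/m$ arms |
| Best for the action set | $m^{3/8}\sqrt{dT}+m\sqrt T$ | $\mathcal A^\star$ (Theorems 3 and 7) |

Table 1: Minimax regret with unit variances, up to logarithmic factors in $T$, for large $m$, $d\ge2m$ and $T\ge m^4d$.

**Earlier lower bounds.** Each of the two classical constructions is defeated by some covariance. For even $m$, antithetic noise makes the total reward of each disjoint action deterministic. For parallel bandits, a noise common to all items reveals every gap exactly.

The covariance-dependent lower bounds of Perrault et al. (2020) and Zhou et al. (2024b, Theorem 2) have the same limitation, since they involve signed sums $\sum_{j\in a}\mathbf\Sigma_{i,j}$ that can vanish. To our knowledge, the lower bounds previously available for one action set and all correlation matrices were the elementary $\sqrt{dT}$, from singletons, and $m\sqrt T$, from all subsets of $m$ items. This left the exponent of $m$ anywhere between $0$ and $1/2$.

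Meisami (2026) shows that, in linear bandits, estimating the optimal value on a cube is nearly as hard as finding an optimal action. Proposition 6 points the other way for randomly projected action sets.

**Bounded rewards.** Zhou et al. (2024a) assume bounded noise. Our results carry over as follows.

**Proposition 8.** *Let $T\ge m^2d$. For every correlation matrix $\mathbf\Sigma$, there is a centred noise law with covariance exactly $\mathbf\Sigma$ and coordinates bounded by $8\sqrt{\log T}$, under which the minimax regret of every $\mathcal A$ lies between $\mathcal R_T(\mathcal A,\mathbf\Sigma)-O(1)$ and $2\mathcal R_T(\mathcal A,\mathbf\Sigma)+O(1)$.*

*Proof.* Let $Z\sim\mathcal N(0,\mathbf\Sigma)$, $s(Z)=\max\{1,\|Z\|_\infty/(4\sqrt{\log T})\}$ and $M=\mathbb Es(Z)^2$. Gaussian tails give $1\le M\le4$, $M=1+O(T^{-7})$ and $\mathbb P(s(Z)>1)=O(T^{-7})$.

Reweight the law of $Z$ by $s^2/M$, and output $\sqrt M\,Z/s(Z)$. The resulting law is symmetric, has covariance $\mathbf\Sigma$ and satisfies the stated bound. It is within $O(T^{-7})$ of $\mathcal N(0,M\mathbf\Sigma)$ in total variation, so the regret of any policy differs by $O(1)$ between the two.

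Finally, $\mathcal R_T(\mathcal A,\mathbf\Sigma)\le\mathcal R_T(\mathcal A,M\mathbf\Sigma)\le\sqrt M\,\mathcal R_T(\mathcal A,\mathbf\Sigma)$. The first inequality holds because the player can add noise, and the second because it can rescale its observations. ∎

**Consequences for `OLS-UCBV`.** Take $d=m^2$ and let $T$ be any fixed power of $d$ with exponent at least $3$. By Theorem 3 and Proposition 8, no algorithm achieves (1) on $\mathcal A^\star$ with only logarithms of $d$ and $T$ hidden, for any family of correlation matrices with $\sigma^2(\mathcal A^\star,\mathbf\Sigma)\le m^{3/4-\Omega(1)}d$. For the identity, parallel bandits already give such an obstruction. Theorem 3 shows that no other choice of covariance restores the rate $\sqrt{dT}$.

This is consistent with the exploration parameter of `OLS-UCBV`, which is linear in $d$. It does not contradict the versions of (1) in Zhou et al. (2024b) and Kim et al. (2025), which are asymptotic in $T$. In that regime, powers of $\log T$ absorb powers of $m$.

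Formula (1) also misses which covariance is most favourable. Among correlation matrices it is always minimized by the identity. Yet, for $d\ge m^{5/4}$ and on worst-case action sets, the random matrix (4) beats the identity by $m^{1/8}$ up to logarithms, and no choice of covariance does better.

**Limitations.** Theorem 7 uses a known and singular covariance, and `Screen-UCB` is not computationally efficient. The constant $m_0$ is large and has not been optimized. The logarithmic gap between Theorems 3 and 7 remains open.
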